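\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{{\mathbf i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vep}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\title{\bf An elementary proof of the universality of the Ghirlanda--Guerra identities in mixed $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a mixed $p$-spin model with Ising spins, square-summable temperature parameters, a constant external field, and i.i.d.\ coupling constants of zero mean and finite nonzero variance. We give a short, self-contained proof of Y.-T.~Chen's theorem that the Ghirlanda--Guerra identities hold for the $p$-th power of the overlap whenever the $p$-spin term is present. The Parisi formula, on which the original proof depends, is not used. It is replaced by one Guerra--Toninelli interpolation in which the subsystems are kept at two different temperatures.

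\medskip
\noindent\emph{Keywords:} Mixed $p$-spin models; Ghirlanda--Guerra identities; universality; interpolation; semiconcavity

\medskip
\noindent\emph{Mathematics Subject Classification:} 60K35, 82B44, 82D30
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the Ghirlanda--Guerra identities under disorder that need not be Gaussian. Y.-T.~Chen \cite[Theorem~2.1]{Chen} proved that they hold in the mixed $p$-spin models, with no perturbation and no averaging over temperature, when the coupling constants are i.i.d.\ with zero mean and finite nonzero variance. Our purpose is to prove this theorem from first principles.

The models are defined as follows. Let $\Sigma_N=\{-1,1\}^N$, and write $\sigma_\ii=\sigma_{i_1}\cdots\sigma_{i_q}$ for $\ii\in\{1,\dots,N\}^q$. Let $(\xi_\ii)$ be i.i.d.\ copies of a centered random variable $\xi$ of finite variance. Given $h\in\R$ and temperature parameters $\beta=(\beta_q)_{q\ge2}$ with $|\beta|^2=\sum_q\beta_q^2<\infty$, set
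\begin{equation}\label{def:H}
H_{N,\xi}(\sigma)=\sum_{q\ge2}\frac{\beta_q}{N^{(q-1)/2}}\sum_{\ii\in\{1,\dots,N\}^q}\xi_\ii\sigma_\ii+h\sum_{i=1}^N\sigma_i .
\end{equation}
We write $\la\,\cdot\,\ra$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from the Gibbs measure, whose weights are proportional to $e^{H_{N,\xi}}$. The overlaps and the free energy are
\[
R_{\ell,\ell'}=\frac1N\sum_{i=1}^N\sigma_i^\ell\sigma_i^{\ell'},\qquad
P_{N,\xi}(\beta)=\frac1N\E\log\sum_{\sigma\in\Sigma_N}e^{H_{N,\xi}(\sigma)}.
\]

Ghirlanda and Guerra \cite{GG} derived their identities, on average over the temperature, from the concentration of the energy. Chatterjee \cite{Cha09} and Panchenko \cite{Pan10} showed that the averaging can be dropped wherever the limiting free energy is differentiable. The proof in \cite{Chen} combines this principle with an approximate integration by parts and the universality of the free energy \cite{CH,Cha05}. Its difficult input is differentiability at the \emph{given} $\beta$, which is read off from the Parisi formula \cite{Tal06,Pan14} by way of \cite{Tal06b,Pan08}. For general mixtures, the proof of that formula in \cite{Pan14} uses Guerra's bound, Talagrand's positivity principle, the Aizenman--Sims--Starr scheme, the Ruelle cascades and the ultrametricity theorem.

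Our observation is that the classical argument for the \emph{existence} of the limiting free energy already gives its differentiability. Guerra and Toninelli \cite{GT} compare a large system with independent subsystems, using the convexity of the covariance in the overlap. We give half of the subsystems the parameters $\beta+\gamma$ and the other half $\beta-\gamma$. The comparison survives, at a cost of order $|\gamma|^2$, because for every $q\ge2$,
\begin{equation}\label{convex}
(b,x)\longmapsto b^2(3+|x|^q)\quad\text{is jointly convex on }\R\times[-1,1].
\end{equation}
This bounds the second differences of the limiting free energy from above (Proposition~\ref{prop:semi}). A short inequality bounds the error in the Ghirlanda--Guerra identities by such a second difference (Proposition~\ref{prop:defect}), and the theorem follows. Odd interactions require the positivity principle, which we derive from the same inequality. Beyond calculus, the whole proof uses only Gaussian integration by parts, the inequalities of Jensen and Efron--Stein, and the Weierstrass approximation theorem. It also relaxes the hypothesis $\sum_q2^q\beta_q^2<\infty$ of \cite{Chen} to $|\beta|<\infty$. We do not revisit the two subsequent theorems of \cite{Chen} on spin distributions, which take the identities as an input.

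Several of the steps are borrowed. The use of exponential moments to concentrate the energy is due to Auffinger and W.-K.~Chen \cite{AC17}. The treatment of non-Gaussian couplings follows \cite{CH,Cha05,Chen}. The positivity principle is Talagrand's \cite[Section~6.6]{Tal03}, in the uniform form given by Panchenko \cite{Pan07}; we follow their proof, with one estimate replaced by a count. Subag \cite{Subag} combined positivity with the Guerra--Toninelli interpolation to prove convergence of the free energy in spherical models.

Concavity properties of the free energy are also known by other methods. Auffinger and W.-K.~Chen \cite{AC16} proved that the Parisi formula is concave in the squared inverse temperature. Recent works \cite{BM,BCHIM,CCM} compute limiting free energies with the help of the Brascamp--Lieb inequality. In particular, \cite[Proposition~5.5]{BCHIM} gives concavity in the covariance at finite $N$ when a symmetry group acts transitively on the configurations, and for $h=0$ this could replace our interpolation. A nonzero field breaks that symmetry. Those works then fix the magnetization and maximize over it at the end, an operation that need not preserve differentiability. The argument below treats every $h$ alike, and we are not aware of an earlier use of subsystems at different temperatures for this purpose.

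\paragraph{Organization of the paper.} Section~\ref{sec:GG} states the theorem and reduces it to the bound on second differences, which is proved in Section~\ref{sec:semi}. Section~\ref{sec:pos} proves the positivity principle and is needed only when odd interactions are present. Section~\ref{sec:AIBP} contains the Taylor estimates used for non-Gaussian couplings.

\section{Universality of the Ghirlanda--Guerra identities}\label{sec:GG}

The following theorem is \cite[Theorem~2.1]{Chen}, under the weaker summability condition.

\begin{thm}\label{thm:main}
In the model \eqref{def:H}, assume that $\E\xi=0$, $\E\xi^2\in(0,\infty)$, $h\in\R$ and $|\beta|<\infty$. Then, for every $p\ge2$ with $\beta_p\ne0$ and every $n\ge1$,
\[
\lim_{N\to\infty}\sup_{F:\Sigma_N^n\to[-1,1]}\left|\E\la FR_{1,n+1}^p\ra-\frac1n\E\la F\ra\,\E\la R_{1,2}^p\ra-\frac1n\sum_{\ell=2}^n\E\la FR_{1,\ell}^p\ra\right|=0.
\]
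\end{thm}

After rescaling $\beta$, we may and do assume from now on that $\E\xi^2=1$. The letter $g$ stands for standard Gaussian disorder. Set
\[
\omega_\xi(a)=\E\big[(1+\xi^2)\min\{1,|a\xi|\}\big].
\]
Then $\omega_\xi\le2$, and $\omega_\xi(a)\to0$ as $a\to0$ by dominated convergence.

We work with a slightly larger class of Hamiltonians, so that one estimate serves both here and in Section~\ref{sec:pos}. For a deterministic function $W:\Sigma_N\to\R$ and a square-summable sequence $y=(y_q)_{q\ge1}$, consider
\begin{equation}\label{def:K}
W(\sigma)+\sum_{q\ge1}y_qX_q(\sigma),\qquad\text{where}\quad X_q(\sigma)=N^{-q/2}\sum_{\ii\in\{1,\dots,N\}^q}\xi_\ii\sigma_\ii .
\end{equation}
Let $Z(y)$ be its partition function, $\la\,\cdot\,\ra$ its Gibbs average, and $\phi(y)=\E\log Z(y)$. The series converges almost surely and in $L^2$. Since $\Sigma_N$ is finite, $\log Z(y)$ is the $L^2$ limit of its truncations to $q\le Q$, which justifies summing over all coupling constants below.

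As a function of each of the $N^q$ couplings of order $q$, $\log Z(y)$ is Lipschitz with constant $|y_q|N^{-q/2}$. The Efron--Stein inequality therefore gives
\begin{equation}\label{ES}
\operatorname{Var}\log Z(y)\le|y|^2 .
\end{equation}
For a continuous function $\psi$ on $[-1,1]$, we measure the error in the identities by
\begin{equation}\label{def:Delta}
\Delta_n(\psi)=\sup_{F:\Sigma_N^n\to[-1,1]}\left|n\,\E\la F\psi(R_{1,n+1})\ra-\E\la F\ra\,\E\la\psi(R_{1,2})\ra-\sum_{\ell=2}^n\E\la F\psi(R_{1,\ell})\ra\right|,
\end{equation}
and we write $\Delta_{n,p}$ when $\psi(x)=x^p$. Finally, $e_p$ denotes the $p$-th unit vector.

\begin{prop}\label{prop:defect}
Consider \eqref{def:K}. Let $n,p\ge1$ with $y_p\ne0$, let $d>0$, and set $D=\phi(y+de_p)+\phi(y-de_p)-2\phi(y)$. Then
\[
\Delta_{n,p}\le\frac{D+4|y|+4d+2}{d\,|y_p|}+C_n\,\omega_\xi(y_pN^{-p/2}),
\]
where $C_n$ depends only on $n$. The last term can be omitted for Gaussian disorder.
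\end{prop}

\begin{proof}[\bf Proof]
{\bf Step 1.} We first show that $X_p$ concentrates. Put $L_\pm=\log Z(y\pm de_p)$ and $c=\E(L_+-L_-)/(2d)$. Then
\[
\log\la e^{\pm d(X_p-c)}\ra=\tfrac12\E(L_++L_-)-\log Z(y)+(L_\pm-\E L_\pm).
\]
By Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$, the quantity $d\la|X_p-c|\ra$ is at most $\log2$ plus the larger of these two logarithms. Taking expectations and using \eqref{ES}, we get
\begin{equation}\label{energy}
d\,\E\la|X_p-c|\ra\le1+\frac D2+2(|y|+d).
\end{equation}

\step{2} Next we integrate by parts. Fix $F:\Sigma_N^n\to[-1,1]$ and put $a=y_pN^{-p/2}$. For $\ii\in\{1,\dots,N\}^p$, freeze all couplings other than $\xi_\ii$, and let $f(u)$ be the value of $\la F\sigma^1_\ii\ra$ when the term $a\xi_\ii\sigma_\ii$ of the Hamiltonian is replaced by $u\sigma_\ii$. Then
\[
f'(u)=\Big\la F\sigma_\ii^1\Big(\sum_{\ell=1}^n\sigma_\ii^\ell-n\sigma_\ii^{n+1}\Big)\Big\ra,
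\]
and differentiating once more shows that $|f'|,|f''|\le4n(n+1)$. Apply \eqref{AIBP} of Lemma~\ref{lem:taylor} to $f$, multiply by $N^{-p/2}$, and sum over $\ii$. Since $\sum_\ii\sigma_\ii^1\sigma_\ii^\ell=N^pR_{1,\ell}^p$, we obtain
\begin{equation}\label{IBP}
\E\la FX_p(\sigma^1)\ra=y_p\,\E\Big\la F\Big(1+\sum_{\ell=2}^nR_{1,\ell}^p-nR_{1,n+1}^p\Big)\Big\ra+O_n\big(|y_p|\,\omega_\xi(a)\big).
\end{equation}
For Gaussian disorder there is no error term.

Subtract from \eqref{IBP} the same identity for $n=1$ and the constant function $\E\la F\ra$. The main term on the right becomes $-y_p$ times the expression inside the absolute value in \eqref{def:Delta}, with $\psi(x)=x^p$. The left side becomes
\[
\E\big\la(F-\E\la F\ra)(X_p(\sigma^1)-c)\big\ra,
\]
which is at most $2\,\E\la|X_p-c|\ra$ in absolute value. Now use \eqref{energy}.
\end{proof}

The second ingredient is proved in Section~\ref{sec:semi}.

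\begin{prop}\label{prop:semi}
Let $h\in\R$, $\E\xi=0$ and $\E\xi^2=1$. For every square-summable $\beta$, the limit $P(\beta)=\lim_NP_{N,\xi}(\beta)$ exists and does not depend on the law of $\xi$. For all square-summable $\beta$ and $\gamma$,
\begin{equation}\label{semi}
P(\beta+\gamma)+P(\beta-\gamma)-2P(\beta)\le4|\gamma|^2 .
\end{equation}
\end{prop}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The Hamiltonian \eqref{def:H} is \eqref{def:K} with $W=h\sum_i\sigma_i$, $y_1=0$ and $y_q=\sqrt N\beta_q$ for $q\ge2$. Fix $\delta>0$ and apply Proposition~\ref{prop:defect} with $d=\delta\sqrt N$. By Proposition~\ref{prop:semi}, $D\le4\delta^2N+o(N)$. The other terms in the numerator are $O(\sqrt N)$, and the denominator is $\delta|\beta_p|N$. Moreover, $y_pN^{-p/2}=\beta_pN^{-(p-1)/2}\to0$. Hence
\[
\limsup_{N\to\infty}\Delta_{n,p}\le\frac{4\delta}{|\beta_p|}.
\]
Letting $\delta\to0$ completes the proof.
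\end{proof}

The moments of the overlap, which \cite{Chen} also obtains from the Parisi formula, come from the same estimates.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main} with $\E\xi^2=1$, the moment $\E\la R_{1,2}^p\ra$ converges to $1-\partial_{\beta_p}P(\beta)/\beta_p$, whatever the law of $\xi$.
\end{cor}

\begin{proof}[\bf Proof]
The functions $P_{N,\xi}$ are convex, so $P$ is convex, and \eqref{semi} makes it differentiable in $\beta_p$. Hence $\partial_{\beta_p}P_{N,\xi}=N^{-1/2}\E\la X_p\ra$ converges to $\partial_{\beta_p}P$. Apply \eqref{IBP} with $n=1$ and $F=1$.
\end{proof}

\section{Semiconcavity of the free energy}\label{sec:semi}

In this section we prove Proposition~\ref{prop:semi}. To handle odd interactions, we perturb each subsystem so that its overlap is essentially nonnegative. For $\lambda>0$, set
\begin{equation}\label{def:U}
U(\sigma)=\lambda\sum_{q\ge1}2^{-q}v_qX_q(\sigma),\qquad\sigma\in\Sigma_N,
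\end{equation}
where the $X_q$ have Gaussian couplings and the $v_q$ are independent of them, i.i.d.\ and uniform on $[1,2]$. Given $v=(v_q)$, each $U(\sigma)$ is a centered Gaussian of variance at most $2\lambda^2$. By Jensen's inequality in both directions, adding $U$ to an independent Hamiltonian raises its expected log-partition function by an amount in $[0,\lambda^2]$.

Write $x_-=\max\{-x,0\}$. The following is proved in Section~\ref{sec:pos}.

\begin{prop}[Talagrand's positivity principle]\label{prop:pos}
Let $\eta(\lambda)$ be the supremum of $\E\la(R_{1,2})_-\ra$ over all $N\ge1$ and all $W:\Sigma_N\to\R$, where $\la\,\cdot\,\ra$ is the Gibbs average for $W+U$. Then $\eta(\lambda)\to0$ as $\lambda\to\infty$.
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:semi}]
{\bf Step 1.} We reduce to Gaussian disorder by replacing the couplings one at a time. Put $a_q=\beta_qN^{-(q-1)/2}$, and let $\Phi(u)$ be the log-partition function when one term $a_q\xi_\ii\sigma_\ii$ is replaced by $u\sigma_\ii$. Then $f=\Phi'=\la\sigma_\ii\ra$ satisfies $f'=1-f^2$, so $|f'|,|f''|\le1$. By \eqref{Lind} of Lemma~\ref{lem:taylor}, replacing $\xi_\ii$ by a standard Gaussian changes the expected log-partition function by at most $a_q^2(\omega_\xi(a_q)+\omega_g(a_q))$. Therefore
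\[
|P_{N,\xi}(\beta)-P_{N,g}(\beta)|\le\sum_{q\ge2}\beta_q^2\big(\omega_\xi(a_q)+\omega_g(a_q)\big),
\]
which tends to zero by dominated convergence. From now on the disorder is Gaussian, and we write $P_N=P_{N,g}$. Jensen's inequality gives $0\le P_N(\beta)\le\log(2\cosh h)+|\beta|^2/2$.

\step{2} We verify \eqref{convex} and record its consequence. The function $b^2(3+|x|^q)$ is $C^2$. Its Hessian has nonnegative diagonal entries and determinant
\[
2qb^2|x|^{q-2}\big(3(q-1)-(q+1)|x|^q\big),
\]
which is nonnegative for $q\ge2$ and $|x|\le1$. This proves \eqref{convex}.

The random part of \eqref{def:H} has covariance $N\theta_\beta(R_{1,2})$, where $\theta_\beta(x)=\sum_q\beta_q^2x^q$. By \eqref{convex}, $\theta_\beta(|x|)+3|\beta|^2$ is jointly convex in $(\beta,x)$. Also,
\[
0\le\theta_\beta(|x|)-\theta_\beta(x)\le2|\beta|^2x_-\qquad\text{for }|x|\le1 .
\]
Suppose that $(\beta,x)=\sum_jw_j(\beta^j,x_j)$ is a convex combination with $|\beta^j|\le B$ and $|x_j|\le1$, and put $V=\sum_jw_j|\beta^j|^2-|\beta|^2$. The last two facts give
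\begin{equation}\label{cov}
\theta_\beta(x)-\sum_jw_j\theta_{\beta^j}(x_j)\le3V+2B^2\sum_jw_j(x_j)_- .
\end{equation}

\step{3} We now interpolate. Fix $N$ and $\lambda$, and let $M=2kN+r$ with $k\ge1$ and $0\le r<2N$. Split $\{1,\dots,M\}$ into blocks $I_1,\dots,I_{2k}$ of size $N$ and a block $I_0$ of size $r$, omitted if $r=0$. Set
\[
w_j=\frac{|I_j|}M,\qquad\beta^0=\beta,\qquad\beta^j=\beta+(-1)^j\gamma\quad(1\le j\le2k),\qquad B=|\beta|+|\gamma|.
\]
Let $Q_j$ be the overlap of $\sigma^1,\sigma^2\in\Sigma_M$ within $I_j$, normalized by $|I_j|$. Then $(\beta,R_{1,2})=\sum_jw_j(\beta^j,Q_j)$ and $V=(2kN/M)|\gamma|^2\le|\gamma|^2$.

Let $Y$ be the random part of \eqref{def:H} on $M$ sites with parameters $\beta$. Let $Y'$ be the sum over $j$ of the corresponding fields on the blocks $I_j$ with parameters $\beta^j$. For $1\le j\le2k$, let $U_j$ be a copy of \eqref{def:U} acting on the spins in $I_j$. All these fields are independent. Define
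\[
\varphi(t)=\E\log\sum_{\sigma\in\Sigma_M}\exp\Big(\sqrt{1-t}\,Y(\sigma)+\sqrt t\,Y'(\sigma)+h\sum_{i=1}^M\sigma_i+\sum_{j=1}^{2k}U_j(\sigma)\Big),
\]
with Gibbs average $\la\,\cdot\,\ra_t$. At $t=1$ the blocks decouple. By the remark after \eqref{def:U} and $P_r\ge0$,
\begin{equation}\label{ends}
\varphi(0)\le MP_M(\beta)+2k\lambda^2,\qquad\varphi(1)\ge kN\big(P_N(\beta+\gamma)+P_N(\beta-\gamma)\big).
\end{equation}
For $0<t<1$, Gaussian integration by parts and \eqref{cov} give
\begin{equation}\label{der}
\frac{\varphi'(t)}M=\frac V2+\frac12\E\Big\la\theta_\beta(R_{1,2})-\sum_jw_j\theta_{\beta^j}(Q_j)\Big\ra_t\le2|\gamma|^2+B^2\sum_jw_j\,\E\la(Q_j)_-\ra_t .
\end{equation}

Fix $j\ge1$ and condition on all the randomness except $U_j$. After summing out the spins outside $I_j$, the marginal of the Gibbs measure on $I_j$ is proportional to $e^{W+U_j}$ for a fixed function $W$. Hence $\E\la(Q_j)_-\ra_t\le\eta(\lambda)$, and the last sum in \eqref{der} is at most $\eta(\lambda)+r/M$. Integrating \eqref{der}, inserting \eqref{ends} and letting $M\to\infty$, we obtain
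\[
\frac{P_N(\beta+\gamma)+P_N(\beta-\gamma)}2\le\liminf_{M\to\infty}P_M(\beta)+2|\gamma|^2+B^2\eta(\lambda)+\frac{\lambda^2}N .
\]
Take the upper limit as $N\to\infty$, and then let $\lambda\to\infty$. By Proposition~\ref{prop:pos}, the last two terms disappear. The case $\gamma=0$ shows that $P(\beta)$ exists for every $\beta$, and the general case is then \eqref{semi}.
\end{proof}

\begin{rmk}
If $\beta_q=\gamma_q=0$ for all odd $q$, the last term of \eqref{cov} is absent and the fields $U_j$ can be dropped. For even mixtures, including the Sherrington--Kirkpatrick model with any field, Theorem~\ref{thm:main} therefore does not need the next section.
\end{rmk}

\section{Positivity of the overlap}\label{sec:pos}

For completeness we prove Proposition~\ref{prop:pos}, along the lines of \cite{Tal03,Pan07}. From the preceding sections we use only Proposition~\ref{prop:defect}.

\begin{proof}[\bf Proof of Proposition~\ref{prop:pos}]
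Given $v$, the Hamiltonian $W+U$ has the form \eqref{def:K} with $y_q=\lambda2^{-q}v_q$, so that $|y|\le2\lambda$. In this proof, $\E$ averages over the Gaussian couplings only and $\E_v$ over $v$.

\step{1} We claim that for every $n$ and every continuous $\psi$,
\begin{equation}\label{avg}
\lim_{\lambda\to\infty}\sup_{N,W}\E_v\Delta_n(\psi)=0 .
\end{equation}
The map $\Delta_n$ is a seminorm that vanishes on constants and is bounded by $2n\|\psi\|_\infty$. By the Weierstrass theorem, it suffices to consider $\psi(x)=x^p$ with $p\ge1$.

Let $\lambda\ge4^p$, $b=\lambda2^{-p}$ and $d=\sqrt\lambda$, so that $d\le b$. Regard $\phi$ as a function of $u=y_p$ alone. By \eqref{IBP}, $\phi'(u)=u(1-\E\la R_{1,2}^p\ra)\in[0,2u]$ for $u\ge0$. Hence $G(u)=\phi(u+d)-\phi(u)$ lies in $[0,6bd]$ for $u\in[0,2b]$. Since $D=G(u)-G(u-d)$ and $y_p$ is uniform on $[b,2b]$, the average of $D$ over $y_p$ is
\[
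\frac1b\Big(\int_{2b-d}^{2b}G(u)\,du-\int_{b-d}^bG(u)\,du\Big)\le6d^2=6\lambda .
\]
Proposition~\ref{prop:defect} now gives $\E_v\Delta_{n,p}\le20\cdot2^p\lambda^{-1/2}$, which proves \eqref{avg}.

\step{2} Fix $\vep\in(0,1/2)$ and put $\vep_n=\vep(1+1/n)$. For $n\ge2$, define
\[
A_n=\{R_{1,\ell}\le-\vep_n\text{ for all }2\le\ell\le n\},\qquad\pi_n=\E\la\mathbf 1_{A_n}\ra .
\]
Let $S$ be the set of indices $\ell\le n$ such that $R_{\ell,\ell'}\le-\vep_n$ for all other $\ell'\le n$. The overlaps form a Gram matrix, so
\[
0\le\sum_{\ell,\ell'\in S}R_{\ell,\ell'}\le|S|-\vep|S|(|S|-1).
\]
Thus $|S|\le1+1/\vep$. By the symmetry between replicas,
\begin{equation}\label{upper}
n\pi_n=\E\la|S|\ra\le1+1/\vep .
\end{equation}

\step{3} We bound $\pi_n$ from below in terms of $\alpha=\E\la\mathbf 1\{R_{1,2}\le-2\vep\}\ra$. Choose a continuous $\psi_n:[-1,1]\to[0,1]$ equal to $1$ on $[-1,-\vep_n]$ and to $0$ on $[-\vep_{n+1},1]$. Then $\mathbf 1_{A_{n+1}}\ge\mathbf 1_{A_n}\psi_n(R_{1,n+1})$ and $\E\la\psi_n(R_{1,2})\ra\ge\alpha$. On $A_n$ we have $\psi_n(R_{1,\ell})=1$ for $2\le\ell\le n$. Taking $F=\mathbf 1_{A_n}$ in \eqref{def:Delta} therefore gives
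\[
n\pi_{n+1}-(n-1)\pi_n\ge\alpha\pi_n-\Delta_n(\psi_n).
\]
Fix $m\ge2$ and put $\mathcal E=\sum_{n=2}^m\Delta_n(\psi_n)$. Summing over $n$ and using $\pi_2\ge\alpha$, we get
\[
j\pi_{j+1}\ge\alpha-\mathcal E+\alpha\sum_{n=2}^j\pi_n,\qquad1\le j\le m.
\]
In particular, $\pi_n\ge(\alpha-\mathcal E)/(n-1)$ for $2\le n\le m$. Insert this into the case $j=m$ and use \eqref{upper}. With $s_m=\sum_{n=2}^m1/(n-1)\ge1$, we find $1+1/\vep\ge\alpha(\alpha-\mathcal E)s_m-\mathcal E$, and so
\[
\alpha^2\le\frac{1+1/\vep}{s_m}+2\mathcal E .
\]
Apply $\E_v$, let $\lambda\to\infty$ using \eqref{avg}, and then let $m\to\infty$. This shows that $\sup_{N,W}\E_v\alpha\to0$ as $\lambda\to\infty$. Since $\eta(\lambda)\le2\vep+\sup_{N,W}\E_v\alpha$ and $\vep$ is arbitrary, the proof is complete.
\end{proof}

\section{Approximate integration by parts}\label{sec:AIBP}

We close with the two Taylor estimates used above. They are variants of those in \cite{Cha05} and \cite[Proposition~6.1]{Chen}.

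\begin{lem}\label{lem:taylor}
Let $\E\xi=0$ and $\E\xi^2=1$. Let $f:\R\to\R$ be twice differentiable with $|f'|,|f''|\le K$, and let $\Phi$ be a primitive of $f$. Then, for all $a\in\R$,
\begin{align}
\big|\E\,\xi f(a\xi)-a\,\E f'(a\xi)\big|&\le2K|a|\,\omega_\xi(a),\label{AIBP}\\
\big|\E\,\Phi(a\xi)-\Phi(0)-\tfrac12a^2f'(0)\big|&\le Ka^2\omega_\xi(a).\label{Lind}
\end{align}
\end{lem}

\begin{proof}[\bf Proof]
Put $\rho(u)=2K\min\{1,|u|\}$. Then $|f'(u)-f'(0)|\le\rho(u)$, and integrating twice gives
\[
|f(u)-f(0)-uf'(0)|\le|u|\rho(u),\qquad\big|\Phi(u)-\Phi(0)-uf(0)-\tfrac12u^2f'(0)\big|\le\tfrac12u^2\rho(u).
\]
Take $u=a\xi$. The first two bounds show that $a\,\E f'(a\xi)$ and $\E\,\xi f(a\xi)$ differ from $af'(0)$ by at most $|a|\,\E\rho(a\xi)$ and $|a|\,\E\,\xi^2\rho(a\xi)$, respectively. This proves \eqref{AIBP}. The third bound proves \eqref{Lind}.
\end{proof}

\end{document}
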